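# Oscillation of singular functions under an analytic Picard condition

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Regularization by truncated SVD rests on the heuristic that the singular functions of a first-kind integral equation oscillate more as their index grows. We prove this heuristic under an analytic Picard condition, in every dimension $d$ and without total positivity, on boxes, $C^2$ domains and closed analytic manifolds. For all large $i$, the $i$-th singular function changes sign across a hypersurface whose area lies between two constant multiples of $i^{1/d}$. On boxes and $C^2$ domains, these bounds hold for Gaussian blur and the Laplace transform. Up to powers of $\log i$, they hold there for every nonzero convolution kernel with exponentially decaying Fourier transform, provided that the data cover all of space, or that they cover the domain and the kernel is positive definite. The main tool is a Sturm–Hurwitz theorem in several variables.

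**AMS subject classification:** 45B05, 47A52, 65R30, 58J50.

**Keywords:** Ill-posed problems, singular value expansion, Picard condition, sign changes, nodal sets.

**Abbreviated title:** Oscillation of singular functions.

## 1. Introduction

We study the integral equation of the first kind

$$(Kf)(s)=\int_X K(s,x)f(x)\,dx=g(s),\qquad s\in Y, \tag{1}$$

where $X$ has dimension $d$, the kernel is real, and $K:L^2(X)\to L^2(Y)$ is compact and injective. Let $\mu_1\ge\mu_2\ge\cdots$ be the singular values, and let $u_i$, $v_i$ be real singular functions with $Kv_i=\mu_iu_i$. Truncated SVD (TSVD) and Tikhonov regularization both suppress the $v_i$ of large index. This removes oscillations only if those are the functions that oscillate.

Hansen [11] based his analysis of the two methods on two separate hypotheses. A discrete Picard condition accounts for convergence. Smoothness comes from his Heuristic 2.1, by which the singular vectors oscillate more as $i$ increases. The heuristic is a theorem for strictly totally positive kernels on an interval [9], and in special cases where $K$ commutes with a differential operator [20]. A Fourier argument in its favor is given in [13], while [12] suggests that a general proof may be impossible. For $d\ge2$, as in image restoration, the theory of total positivity does not apply.

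Our purpose is to derive the second hypothesis from a form of the first. Let $X$ be a box, a $C^2$ domain or a closed analytic manifold, and let the kernel be analytic. Suppose that for every analytic solution the coefficients $(u_i,g)$ are $O(\mu_i^\alpha)$ for some $\alpha>1$, which is the decay rate modeled in [11]. We show that, for every large $i$,

$$c\,i^{1/d}\le\text{area of the set across which $v_i$ changes sign}\le C\,i^{1/d}. \tag{2}$$

For $d=1$ this area is the number of sign changes. We also prove (2) directly for several classes of kernels whose singular functions are not known explicitly.

The closest earlier results concern Laplace eigenfunctions. For these, (2) is the theorem of Donnelly & Fefferman [7] on analytic manifolds, and Logunov [15] proved the lower bound on smooth manifolds. The upper bound extends to sums of eigenfunctions [14]. The lower bounds use the differential equation, which singular functions generally do not have.

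In one variable, the Sturm–Hurwitz theorem shows that absence of low frequencies alone forces sign changes. Versions in several variables were obtained by Steinerberger [21,22], Sagiv & Steinerberger [17], Carroll, Massaneda & Ortega-Cerdà [5] and Cavalletti & Farinelli [6]. They need no analyticity, but they lose a power of $\|f\|_1/\|f\|_\infty$. This ratio can be of order $N^{-d}$ at frequency $N$, and the bounds then do not grow with $N$. We remove this loss for analytic functions whose highest and lowest frequencies are comparable.

Section 2 fixes the notation and lists the classical facts that we use. Section 3 proves the Sturm–Hurwitz theorem, and Section 4 derives (2) from the Picard condition. Section 5 treats convolution kernels and discretization. Section 6 gives examples and describes the limits of the theory.

## 2. Smoothness and oscillation

The set $X$ is connected and is of one of two types.

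* A *domain* is a box in $\mathbb R^d$, or the closure of a bounded connected open set with $C^2$ boundary. We then put $L=d$.
* A *manifold* is a compact real-analytic $d$-dimensional submanifold of $\mathbb R^L$ without boundary. Here $dx$ is surface measure, possibly multiplied by a positive analytic function.

We choose the unit of length so that $|x|\le\frac12$ on $X$. The letters $c,C$ denote positive constants which may change from line to line.

Let $X_r$ be the open $r$-neighborhood of $X$ in $\mathbb C^L$. We write $|f|_r$ for the least bound of a holomorphic extension of $f$ to $X_r$. The functions with $|f|_r<\infty$ form a Banach space $A_r$, and $f$ is *analytic* if it belongs to some $A_r$.

A *cubical cover* is a finite family of analytic coordinate cubes whose interiors meet and cover $X$. Each cube is parametrized by $[-1,1]^d$, and the parametrization maps the polydisc of radius 4 holomorphically into $X_r$. Such a cover exists for each $r$.

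For a real analytic function $f\not\equiv0$, let $\operatorname{osc}(f)$ be the perimeter of $\{f>0\}$, that is, the total variation of its indicator function in the interior of $X$. This is the area in (2). It is at most $Z(f)$, the $(d-1)$-dimensional Hausdorff measure of the zero set.

**Definition 2.1.** *An orthonormal basis $\{v_i\}$ has the **sharp oscillation property** if, for every $b>1$, there are $c,C,k_0$ such that*

$$c\,k^{1/d}\le\operatorname{osc}(f)\le Z(f)\le C\,k^{1/d}$$

*for all $k\ge k_0$ and all nonzero real $f\in\operatorname{span}\{v_i:k\le i\le bk\}$.*

This is stronger than (2), since it covers linear combinations as well. Let $P_n$ be the polynomials of degree at most $n$, and let $\|p\|_*$ be the sum of the absolute values of the coefficients of $p$. This norm is submultiplicative, and $|p|\le\|p\|_*$ on $X$. We use four classical facts.

**(F1)** For $f\in A_r$ there is $p\in P_n$ with $\max_X|f-p|\le Ce^{-cn}|f|_r$, where $c,C$ depend only on $X$ and $r$. This is the Bernstein–Walsh theorem in several variables [19], applied to a finite union of cubes containing $X$. Uniformity in $f$ follows from Baire's theorem.

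**(F2)** Let $V\subset\mathbb R^d$ be a convex body, let $E\subset V$ have positive measure, and put $u=(|V\setminus E|/|V|)^{1/(2d)}$. The Remez inequality of Brudnyi & Ganzburg [4] gives, for real $p\in P_n$,

$$\max_V|p|\le\Big(\frac{1+u}{1-u}\Big)^n\sup_E|p|\le\Big(\frac{4d|V|}{|E|}\Big)^n\sup_E|p|.$$

Take for $V$ a fixed cube containing $[-1,1]^d$, so that $\|p\|_*\le C^n\max_V|p|$. Applying the inequality to the half of $E$ where $|p|$ is smallest, we obtain

$$\|p\|_*^2\le(C/|E|)^{2n+1}\int_E|p|^2 \tag{3}$$

for all $E$ in a fixed bounded set. This extends to complex coefficients.

**(F3)** On a domain there is a function $\Phi\ge1$ in $L^{3/2}(X)$ such that

$$|p(x)|\le n^d\,\Phi(x)\int_X|p|,\qquad p\in P_n,\quad n\ge1 .$$

Indeed, polynomials of degree $n$ on the torus or the sphere satisfy Nikolskii's inequality $\max|t|\le Cn^d\int|t|$. Applied to $p(\cos\theta_1,\dots,\cos\theta_d)\prod\sin\theta_j$, it gives $\Phi=C\prod(1-x_j^2)^{-1/2}$ on the standard cube. Applied to $p(x)x_{d+1}$ on the sphere, it gives $\Phi=C(1-|x|^2)^{-1/2}$ on the unit ball. Inscribed balls of fixed radius then give $\Phi=C\operatorname{dist}(x,\partial X)^{-1/2}$ on a $C^2$ domain.

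**(F4)** On a domain, for every $z\in\mathbb R^d$,

$$|\{x\in X:\ x+z\in X,\ f(x)f(x+z)<0\}|\le C|z|\operatorname{osc}(f).$$

This is the translation estimate for functions of bounded variation, combined with the extension theorem and Poincaré's inequality [1, Chapter 3].

## 3. A Sturm–Hurwitz theorem in several variables

A function with small moments may be concentrated on a tiny part of $X$, so its own mass says little about where its signs change. We therefore use $|f|$ as a weight and work with the reproducing kernel of $P_m$ for this weight.

Let $X$ be a domain, and let $W\ge0$ be integrable with positive integral. Let $p_1,\dots,p_D$, with $D=\binom{m+d}{d}$, be an orthonormal basis of $P_m$ in $L^2(W\,dx)$, obtained by Gram–Schmidt in order of degree. Put

$$\Pi(x,y)=\sum_{j=1}^Dp_j(x)p_j(y),\qquad d\nu=D^{-1}\,\Pi(x,y)^2\,W(x)W(y)\,dx\,dy. \tag{4}$$

Then $\nu$ is a probability measure on $X\times X$. The next lemma shows that it lies near the diagonal for every weight. The counting argument in its proof is familiar from variance estimates for orthogonal polynomial ensembles [2,3].

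**Lemma 3.1.** *There is a constant $C_d$ such that $\nu\{|x-y|>C_d/m\}\le\frac18$ for all $W$ and all $m\ge1$.*

**Proof.** Let $\phi\in P_l$ be real, with $l\le m$ and $|\phi|\le1$ on $X$. Expanding the square gives

$$D\int(\phi(x)-\phi(y))^2d\nu=2\sum_j\operatorname{dist}(\phi p_j,P_m)^2,$$

with distances taken in $L^2(W\,dx)$. Each term of the sum is at most 1, and it vanishes if $\deg p_j\le m-l$. Since $\dim P_{m-l}\ge(1-l/m)^dD$, at most $dlD/m$ terms are nonzero. Hence

$$\int(\phi(x)-\phi(y))^2d\nu\le 2dl/m. \tag{5}$$

Fix a coordinate, and write $x_j=\cos\theta$, $y_j=\cos\theta'$ with $\theta,\theta'\in[\pi/3,2\pi/3]$. We have

$$(\cos n\theta-\cos n\theta')^2=1+\tfrac12\cos2n\theta+\tfrac12\cos2n\theta'-\cos n(\theta+\theta')-\cos n(\theta-\theta').$$

Since $|\sum_{n=1}^l\cos nt|\le1/|\sin(t/2)|$, the Chebyshev polynomials $T_n$ satisfy

$$\sum_{n=1}^l\big(T_n(x_j)-T_n(y_j)\big)^2\ge l-3-\frac{\pi}{|x_j-y_j|}.$$

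The right side is at least $l/2$ if $l\ge12$ and $|x_j-y_j|\ge4\pi/l$. By (5), this event has measure at most $4dl/m$. Now sum over $j$ and take $l=\lfloor m/(32d^2)\rfloor$. The remaining values of $m$ are covered by enlarging $C_d$. □

**Theorem 3.2.** *Let $X$ be a domain or a manifold, and let $r>0$. There are constants $c,C,C_0$, depending only on $X$ and $r$, with the following property. Let $M\le N$ be positive numbers with $M\ge C_0\log(2N/M)$. Let $f$ be real, with $\max_X|f|=1$ and*

$$|f|_r\le e^N, \tag{6a}$$

$$\Big|\int_Xf(x)\,x^\beta dx\Big|\le e^{-M}\quad\text{for all }|\beta|\le M. \tag{6b}$$

*Then*

$$c\,M\,(M/N)^{7d}\le\operatorname{osc}(f)\le Z(f)\le CN. \tag{7}$$

**Proof.** Put $\rho=N/M$. By the choice of $C_0$ we may assume that $M$ is large. Steps 1–4 prove the lower bound on a domain.

*Step 1: the weight $|f|$ controls polynomials of low degree.* By (F1) there is a real $F\in P_n$, with $1\le n\le CN$, such that $|f-F|\le e^{-N}$ on $X$. Choose a convex body $V\subset X$ containing a point where $|f|=1$. We take $V=X$ for a box, and a ball of fixed radius otherwise. Put

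$$S=\{x\in V:|F(x)|>2e^{-M/4}\},\qquad u=(|S|/|V|)^{1/(2d)}.$$

If $u\le\frac12$, then (F2) with $E=V\setminus S$ gives $\frac12\le2e^{3nu-M/4}$, so $u\ge c/\rho$. In all cases, therefore, $|S|\ge c\rho^{-2d}$. Moreover $|f|\ge e^{-M/4}$ on $S$. By (3),

$$\|p\|_*^2\le(C\rho^{2d})^{2m+1}e^{M/4}\int_X|f|\,p^2,\qquad p\in P_m .$$

Set $m=\lfloor\varepsilon M/\log(2\rho)\rfloor$ for a small constant $\varepsilon$, and take $C_0$ so large that $m\ge1$. Then $2m\le M$, and

$$\|p\|_*^2\le e^{M/2}\int_X|f|\,p^2,\qquad p\in P_m. \tag{8}$$

From now on, $\Pi$ and $\nu$ are given by (4) with $W=|f|$.

*Step 2: $\nu$ often pairs nearby points of opposite sign.* For $p,\tilde p\in P_m$, (6b) gives $|\int fp\tilde p|\le e^{-M}\|p\|_*\|\tilde p\|_*$. By (8), the matrix $B=(\int fp_jp_k)_{j,k}$ has spectral norm at most $e^{-M/2}\le\frac12$. Consequently

$$\int\operatorname{sign}\big(f(x)f(y)\big)\,d\nu=\frac1D\sum_{j,k}B_{jk}^2\le\frac14,$$

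and so $\nu\{f(x)f(y)<0\}\ge\frac38$. By Lemma 3.1, the set

$$G=\{(x,y)\in X\times X:\ f(x)f(y)<0,\ |x-y|\le C_d/m\}$$

satisfies $\nu(G)\ge\frac14$.

*Step 3: $\nu$ cannot concentrate.* For $p\in P_m$ we apply (F3) to the polynomial $Fp^2$, and use (8) to absorb the errors:

$$
\begin{aligned}
|f(x)|\,p(x)^2&\le(n+2m)^d\,\Phi(x)\Big(\int_X|f|p^2+e^{-N}\|p\|_*^2\Big)+e^{-N}\|p\|_*^2\\
&\le CN^d\,\Phi(x)\int_X|f|p^2 .
\end{aligned}
$$

The choice $p=\Pi(x,\cdot)$ yields $|f(x)|\Pi(x,x)\le CN^d\Phi(x)$. Put $q=N/m$. Both marginals of $\nu$ have the density

$$\omega(x)=D^{-1}|f(x)|\,\Pi(x,x)\le Cq^d\,\Phi(x).$$

Let $X'=\{\Phi\le\Lambda\}$. Since $\Phi\in L^{3/2}$, we have $\int_{X\setminus X'}\omega\le Cq^d\Lambda^{-1/2}$. This is at most $\frac1{16}$ if $\Lambda$ is a large constant times $q^{2d}$. Thus $\nu(G\cap(X'\times X'))\ge\frac18$.

By the Cauchy–Schwarz inequality for $\Pi$, the density of $\nu$ is at most $D\,\omega(x)\omega(y)$. On $X'\times X'$ this is at most $Cm^dq^{6d}$. Hence the Lebesgue measure of $G$ satisfies

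$$|G|\ge c\,m^{-d}q^{-6d}.$$

*Step 4: conclusion on a domain.* Integrating (F4) over $|z|\le C_d/m$ gives $|G|\le Cm^{-d-1}\operatorname{osc}(f)$. Therefore

$$\operatorname{osc}(f)\ge c\,m\,q^{-6d}\ge cM\rho^{-6d}(\log2\rho)^{-6d-1}\ge cM\rho^{-7d}.$$

*Step 5: manifolds.* Choose $x_0$ with $|f(x_0)|=1$. Let $y(x)\in\mathbb R^d$ be the projection of $x-x_0$ on the tangent space at $x_0$. By compactness there are small $\delta,r'>0$, independent of $x_0$, with the following properties.

* The map $y$ has a local inverse $\gamma:Q\to X$ on $Q=[-\delta,\delta]^d$, and $|x-x_0|\ge\delta$ on $X\setminus\gamma(Q)$.
* The map $\gamma$ and the density $J\ge c$ of $dx$ in this chart extend holomorphically to $Q_{r'}$ with uniform bounds, and $\gamma(Q_{r'})\subset X_r$.

Let $l=\lfloor\kappa M\rfloor$ for a small constant $\kappa$, and put

$$H(x)=(1-|x-x_0|^2)^l,\qquad f_1(y)=(fH)(\gamma(y))\,J(y).$$

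Then $|f_1(0)|\ge c$ and $|f_1|_{r'}\le e^{CN}$. For $|\beta|\le l$, the polynomial $H(x)y(x)^\beta$ has degree at most $3l\le M$ and coefficient norm at most $C^l$. On $X\setminus\gamma(Q)$ its modulus is at most $e^{-\delta^2l}$. Hence

$$\Big|\int_Qf_1(y)\,y^\beta dy\Big|\le C^le^{-M}+Ce^{-\delta^2l}\le e^{-cM}.$$

After normalization, $f_1$ satisfies (6a) and (6b) on the box $Q$, with $cM$ and $CN$ in place of $M$ and $N$. It has the same sign as $f\circ\gamma$. The lower bound for $f$ thus follows from that for $f_1$.

*Step 6: the upper bound.* This is the standard argument with Jensen's formula, as in [7]. Let $\phi$ be holomorphic with $|\phi|\le1$ in the disc $|t|<4$. For every $t_0\in[-1,1]$, both the number of zeros of $\phi$ in $[-1,1]$ and the integral $\int_{-1}^1\log(1/|\phi|)\,dt$ are at most $C\log(1/|\phi(t_0)|)$. This follows from the Poisson–Jensen formula and Harnack's inequality.

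Take a cubical cover and put $U=N-\log|f|\ge0$. Applying the integral bound in one variable at a time gives $\int_QU\le C\inf_QU$ on each cube $Q$. Now $U=N$ at some point of $X$, and any two cubes are joined by a chain of overlapping cubes. Hence $\int_QU\le CN$ for every $Q$.

On each coordinate segment of $Q$ through $x$, the function $f$ has at most $CU(x)$ zeros. The zero set is rectifiable, so its measure is at most the sum of the measures of its $d$ coordinate projections, counted with multiplicity [8, 3.2.27]. Integrating over $Q$ and summing over the cubes gives $Z(f)\le CN$. □

When $N/M$ is bounded, Theorem 3.2 determines the order of $\operatorname{osc}(f)$, however unevenly $f$ is distributed. The upper bound uses only (6a).

**Remark.** We have not optimized the exponent $7d$, but it cannot be reduced below $d-1$. On the torus, put

$$F(\theta)=\Big(\sum_j\cos\theta_j-d\cos\frac\pi\ell\Big)\prod_j\Big|\sum_{n=1}^{\ell-1}\sin\frac{\pi n}\ell\,e^{\sqrt{-1}\,n\theta_j}\Big|^2 .$$

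This function has mean zero. For large $\ell$ its positivity set is, up to a null set, a convex set of diameter $O(1/\ell)$. A normalized multiple of $F(m\theta)$ satisfies (6a) and (6b) with $M=m-1$ and $N=C\ell m$, while its oscillation is $O(m\ell^{1-d})$. Thus for $d\ge2$, in contrast to $d=1$, an upper limit on the frequencies is essential.

## 4. The analytic Picard condition

We now apply Theorem 3.2 to a complete orthonormal system. Counting dimensions relates the parameters $M$ and $N$ to the index, so no information about eigenvalue asymptotics is needed.

**Theorem 4.1.** *Let $\{v_i\}$ be a real orthonormal basis of $L^2(X)$, and let $w>0$ be analytic. Let $M_i$ and $N_i$ be positive nondecreasing sequences with $M_i\le N_i\le M_i^2$ for large $i$. Suppose that, for some $r>0$,*

$$|v_i|_r\le e^{N_i}\quad\text{for all }i, \tag{9a}$$

$$\Big|\int_Xw\,v_i\,x^\beta dx\Big|\le e^{-M_i}\quad\text{for }|\beta|\le M_i\text{ and all large }i. \tag{9b}$$

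*Put $\rho_i=N_i/M_i$. Then, for all large $i$, we have $N_i\ge ci^{1/d}$, $M_i\le Ci^{1/d}$, and*

$$c\,i^{1/d}\rho_i^{-7d-1}\le\operatorname{osc}(v_i)\le Z(v_i)\le C\,i^{1/d}\rho_i. \tag{10}$$

*If $\rho_i$ is bounded, then the basis has the sharp oscillation property.*

**Proof.** Take a cubical cover. Vanishing to order $n$ at the centers of all its cubes imposes at most $Cn^d$ linear conditions. For $n=\lfloor ci^{1/d}\rfloor$, some unit vector $f\in\operatorname{span}\{v_1,\dots,v_i\}$ satisfies them all. By the Schwarz lemma,

$$1\le C\,4^{-n}|f|_r\le C\,4^{-n}\sqrt i\,e^{N_i}.$$

Hence $N_i\ge ci^{1/d}$. This step uses only (9a). Since $M_i\ge\sqrt{N_i}$, the series $\sum e^{-M_i}$ converges.

Next choose $d$ of the coordinates of $\mathbb R^L$ that form a chart on some open part of $X$, and let $n=\lceil d\,i^{1/d}\rceil$. The polynomials of degree at most $n$ in these coordinates form a space of dimension greater than $i$. So there is such a polynomial $p$ for which $wp$ is a unit vector orthogonal to $v_1,\dots,v_{i-1}$. By (3), $\|p\|_*\le C^n$. Either $M_i<n$, or else (9b) and Parseval's identity give

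$$1\le C^{2n}\sum_{j\ge i}e^{-2M_j}\le C^{2n+1}e^{-M_i}.$$

In both cases $M_i\le Ci^{1/d}$.

We have $\max_X|wv_i|\ge c$. Thus, for large $i$ and possibly a smaller $r$, the function $wv_i/\max_X|wv_i|$ satisfies the hypotheses of Theorem 3.2 with $M_i/2$ and $2N_i$. Together with the two bounds just proved, this gives (10).

If $\rho_i$ is bounded, then $M_i$ and $N_i$ are both comparable to $i^{1/d}$. A unit vector $f$ in the span of the $v_i$ with $k\le i\le bk$ satisfies $|f|_r\le\sqrt{bk}\,e^{N_{\lfloor bk\rfloor}}$. The moments of $wf$ of order at most $M_k$ are bounded by $\sqrt{bk}\,e^{-M_k}$. Theorem 3.2 therefore applies with both parameters comparable to $k^{1/d}$. □

The quantitative estimates (9a) and (9b) follow from a purely qualitative requirement.

**Definition 4.2. The analytic Picard condition (APC).** *A real orthonormal basis $\{v_i\}$ satisfies the APC if there are numbers $1\le t_1\le t_2\le\cdots$ such that*

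1. *every $f$ with $\sum e^{t_i}|(f,v_i)|<\infty$ is analytic, and*
2. *every analytic $f$ satisfies $(f,v_i)=O(e^{-\varepsilon t_i})$ for some $\varepsilon>0$, which may depend on $f$.*

**Theorem 4.3.** *If $\{v_i\}$ satisfies the APC, then it has the sharp oscillation property, and $t_i$ is comparable to $i^{1/d}$.*

**Proof.** Consider the Banach space with norm $\sum e^{t_i}|(f,v_i)|$. By part 1 it is the union of the sets $\{|f|_{1/j}\le j\}$, $j=1,2,\dots$. These sets are convex and symmetric, and they are closed by Montel's theorem. By Baire's theorem one of them contains a ball about the origin. Hence $|v_i|_r\le Ce^{t_i}$ for some $r$. So (9a) holds with $N_i=Ct_i$, and the first step of the preceding proof shows that $t_i\to\infty$.

By part 2, the space $A_1$ is the union of the closed, convex, symmetric sets

$$\{f:\ |(f,v_i)|\le je^{-t_i/j}\text{ for all }i\},\qquad j=1,2,\dots$$

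Baire's theorem now gives $|(f,v_i)|\le Ce^{-\varepsilon t_i}|f|_1$, with $C$ and $\varepsilon\le1$ independent of $f$. Since $|x^\beta|_1\le2^{|\beta|}$, condition (9b) holds with $w=1$ and $M_i=\varepsilon t_i/4$. Theorem 4.1 completes the proof. □

We call the kernel in (1) *analytic* if $x\mapsto K(\cdot,x)\in L^2(Y)$ has a bounded holomorphic extension to some $X_r$. For such kernels, the first part of the APC holds automatically.

**Corollary 4.4.** *Let $K$ be injective with an analytic kernel. Suppose that for every analytic $f$ there is an $\alpha>1$ such that $g=Kf$ satisfies $(u_i,g)=O(\mu_i^\alpha)$. Then $\{v_i\}$ has the sharp oscillation property, and $\operatorname{osc}(v_i)$ is comparable to $\log(1/\mu_i)$ for large $i$.*

**Proof.** Put $t_i=1+\log(\mu_1/\mu_i)$. Since $v_i=\mu_i^{-1}K^*u_i$, we have $|v_i|_r\le Ce^{t_i}$, which gives part 1 of the APC. Part 2 follows from $(u_i,g)=\mu_i(f,v_i)$. □

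Theorem 4.3 also makes precise the sense in which truncation smooths. Let $f_k$ be the TSVD solution with $k$ terms, computed from any data. Under the APC, the upper bound in Theorem 3.2 gives $Z(f_k)\le Ck^{1/d}$ unless $f_k=0$. For large $k$, the correction $f_{2k}-f_k$ is either zero or changes sign across an area of at least $ck^{1/d}$.

## 5. Convolution kernels and discretization

In this section $X$ is a domain, and we verify (9a) and (9b) directly from the kernel. The following lemma bounds the moments of a function in terms of its Fourier or Laplace transform.

**Lemma 5.1.** *Let $E\subset\mathbb R^d$ be bounded with positive measure, and let $\tau=1$ or $\tau=\sqrt{-1}$. Let $n$ be an integer, let $1\le R\le n$, and let $\|f\|_2\le1$. Put $G(\eta)=\int_Xe^{\tau R\eta\cdot x}f(x)\,dx$. Then, with $C$ depending only on $E$ and $X$,*

$$\Big|\int_Xf\,x^\beta dx\Big|\le|\beta|!\,R^{-|\beta|}\,C^n\Big(\|G\|_{L^2(E)}+(R/n)^n\Big),\qquad|\beta|<n. \tag{11}$$

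**Proof.** The Taylor polynomial of $G$ of degree $n-1$ differs from $G$ on $E$ by at most $(CR/n)^n$. Its coefficient of $\eta^\beta$ is $(\tau R)^{|\beta|}\int fx^\beta/\beta!$. Apply (3) to this polynomial. □

**Theorem 5.2.** *Let $K(s,x)=\psi(s-x)$, where $\psi\ne0$ is real and $|\hat\psi(\xi)|\le Ce^{-a|\xi|}$ for some $a>0$. Assume either that $Y=\mathbb R^d$, or that $X\subset Y\subset\mathbb R^d$ and $\hat\psi\ge0$. Then $K$ is injective, and for all large $i$,*

$$c\,i^{1/d}(\log i)^{-7d-1}\le\operatorname{osc}(v_i)\le Z(v_i)\le C\,i^{1/d}\log i. \tag{12}$$

*The basis $\{v_i\}$ has the sharp oscillation property if, in addition, one of the following holds:*

1. *$|\hat\psi(\xi)|\ge ce^{-a'|\xi|}$ for some $a'$, or*
2. *$|\hat\psi(\xi)|\le Ce^{-a|\xi|^\gamma}$ for some $\gamma>1$.*

**Proof.** Extend $f$ by zero outside $X$. Plancherel's theorem gives

$$\int|\hat\psi|^2|\hat f|^2\,d\xi\le C\|Kf\|_2\|f\|_2. \tag{13}$$

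For $Y=\mathbb R^d$ the left side is a constant times $\|Kf\|_2^2$. In the other case it is at most $C\int\hat\psi|\hat f|^2=C(Kf,f)$. Since $\hat f$ is entire, (13) shows that $K$ is injective.

Put $t=t_i=3+\log(\mu_1/\mu_i)$. From $v_i=\mu_i^{-1}K^*u_i$ we obtain

$$|v_i(z)|\le Ce^{t}\,\big\|\hat\psi(\xi)\,e^{|\xi||\operatorname{Im}z|}\big\|_2. \tag{14}$$

Thus (9a) holds with $r=a/2$ and $N_i=Ct_i$.

Choose a bounded set $E$ of positive measure on which $|\hat\psi|\ge c$. By (13), $\|\hat v_i\|_{L^2(E)}\le Ce^{-t/2}$. Apply (11) with $R=1$ and $n=\lceil t/\log t\rceil$. For large $t$ we have $n^{-n}\le e^{-t/2}$ and $C^n=e^{o(t)}$. Also $|\beta|!\le e^{t/4}$ when $|\beta|\le t/(4\log t)$. The moments of these orders are therefore at most $e^{-t/5}$. So (9b) holds with $w=1$ and

$$M_i=t_i/(4\log t_i). \tag{15}$$

Theorem 4.1 gives $M_i\le Ci^{1/d}$, whence $\rho_i=C\log t_i\le C\log i$. This proves (12).

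In case 1 we increase $M_i$. Let $E$ be the unit ball, and take $n=\lceil\varepsilon t\rceil$ and $R=\varepsilon^2t$. By (13), $\|G\|_{L^2(E)}\le Ce^{a'R-t/2}$. For $|\beta|\le R$, the right side of (11) is at most

$$C^{n+1}e^{a'R-t/2}+(C\varepsilon)^n.$$

This is at most $e^{-n}$ if $\varepsilon$ is small and $t$ is large. We may thus take $M_i=\varepsilon^2t_i$, and $\rho_i$ is bounded.

In case 2 we decrease $N_i$. With $\sigma=\gamma/(\gamma-1)$, estimate (14) gives

$$|v_i(z)|\le C\exp(t+C|z|^\sigma). \tag{16}$$

Let $T$ be the Taylor polynomial of $v_i$ of degree $n$ at the origin. Cauchy's estimates on the polydisc of radius $t^{1/\sigma}$ give, for large $t$,

$$|v_i-T|_1\le e^{Ct}\,(Ct^{-1/\sigma})^n .$$

This is at most 1 for $n=\lceil C't/\log t\rceil$ with $C'$ large. Then $\|T\|_{L^2(X)}\le C$, and (3) gives $|T|_1\le C^n$. Hence (9a) holds with $r=1$ and $N_i=Ct_i/\log t_i$. With $M_i$ as in (15), $\rho_i$ is again bounded. □

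In (12) and in case 2, the Fourier transform of the kernel may vanish on large sets and need not be monotone. For two standard kernels, the position of the data is irrelevant as well.

**Theorem 5.3.** *Let $Y\subset\mathbb R^d$ be any bounded set of positive measure. Let $K(s,x)$ be the Gaussian $\exp(-|s-x|^2/(2\delta^2))$ with $\delta>0$, or the Laplace kernel $e^{-s\cdot x}$. Then $K$ is injective and $\{v_i\}$ has the sharp oscillation property.*

**Proof.** Both kernels have the form $w(s)e^{\lambda s\cdot x}w(x)$, with real $\lambda\ne0$ and with $w>0$ entire. Thus $Kf/w$ is a Laplace transform of $wf$, which shows that $K$ is injective. Lemma 5.1, applied to a constant multiple of $wv_i$ with $\tau=R=1$ and $E=\lambda Y$, gives (9b) with $M_i$ as in (15). Estimate (16) holds with $\sigma=2$, so we may take $N_i=Ct_i/\log t_i$ as above. Theorem 4.1 now applies. □

The heuristic in [11] is stated for the singular vectors of a matrix, and the lower bound passes to these on fine grids. Let $X$ be a cube divided into cells of side $h$. Let $\mathcal P_h$ be the orthogonal projection onto the piecewise constant functions, and let $\mathcal Q_h$ be finite-rank orthogonal projections on $L^2(Y)$ that converge strongly to the identity. Consider the $i$-th right singular vector of $\mathcal Q_hK\mathcal P_h$. Let $S_i(h)$ count the pairs of cells with a common face in which exactly one of the two entries is positive.

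**Corollary 5.4.** *Let $K$ be as in case 1 or 2 of Theorem 5.2, or as in Theorem 5.3. Then there is $c>0$ such that, for every sufficiently large fixed $i$,*

$$\liminf_{h\to0}\,h^{d-1}S_i(h)\ge c\,i^{1/d}.$$

**Proof.** We have $\mathcal Q_hK\mathcal P_h\to K$ in norm. Every sequence $h\to0$ therefore has a subsequence along which the singular vectors, viewed as functions, converge in $L^2$ to a unit singular function $v$ for $\mu_i$. The constants in the preceding proofs do not depend on the choice of singular functions, so $\operatorname{osc}(v)\ge ci^{1/d}$.

Since $v\ne0$ almost everywhere, the indicators of the positivity sets converge in $L^1$. Their perimeters are $h^{d-1}S_i(h)$, and perimeter is lower semicontinuous. □

## 6. Examples

The stellar parallax problem in [11] has a Gaussian kernel on an interval, where total positivity gives exactly $i-1$ sign changes. Theorem 5.3 covers the corresponding problem for images. On any planar domain $X$, and with any bounded observation window of positive area, the curves across which $v_i$ changes sign have total length comparable to $\sqrt i$ for large $i$.

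The gravity surveying kernel at depth $\delta$ is $\psi(x)=\delta(\delta^2+|x|^2)^{-3/2}$. For $d=2$ its transform is $2\pi e^{-\delta|\xi|}$, and for $d=1$ the transform lies between two positive exponentials. Case 1 of Theorem 5.2 applies whenever $Y\supset X$. The point spread function of an incoherent, diffraction-limited optical system has a bounded transform of compact support, whatever the shape of its bounded aperture. With $Y=\mathbb R^d$, it falls under case 2.

The APC also covers mildly ill-posed problems. Let $P$ be a real self-adjoint elliptic differential operator of positive order, with analytic coefficients, on a closed connected analytic manifold with an analytic density. Such a manifold can be embedded analytically in some $\mathbb R^L$ [10]. Order the eigenfunctions $v_i$ by the modulus of their eigenvalues. If $P$ is invertible, they are the singular functions of $K=P^{-1}$. Seeley [18] proved that $f$ is analytic if and only if $(f,v_i)=O(\exp(-ci^{1/d}))$ for some $c>0$. Thus the APC holds with $t_i=i^{1/d}$.

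For the Laplacian, Theorem 4.3 recovers the theorem of Donnelly & Fefferman. It also extends their lower bound to operators of any order, and to all sums of eigenfunctions with indices in $[k,bk]$, with constants that do not depend on the number of terms.

Some hypothesis of Picard type is needed for (2). Enumerate the trigonometric basis on the circle in any order as $\phi_1,\phi_2,\dots$, and let $\mu_i$ decrease fast enough. Then $\sum\mu_i\phi_i(s)\phi_i(x)$ is an analytic kernel with $v_i=\phi_i$, and the number of sign changes can grow arbitrarily slowly along a subsequence. Nor can analyticity simply be replaced by infinite differentiability. The upper bound in (2) then fails even for Laplace eigenfunctions [16].

We do not claim that the APC is necessary, and we do not know whether the logarithms in (12) can always be removed. Kernels of finite smoothness on a domain, such as that of Phillips' example in [11], lie outside the results of Section 5. Finally, Corollary 5.4 does not say how fine the grid must be for a given index.
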